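\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\com}{{^-}}
\newcommand{\SC}[1]{\mathrm{SC}_{\N}(#1)}
\newcommand{\CSP}[1]{\mathrm{CSP}(\{\N\};#1)}
\newcommand{\cPSPACE}{\mathrm{PSPACE}}
\newcommand{\cEXPSPACE}{\mathrm{EXPSPACE}}
\newcommand{\cEEEXPSPACE}{\mathrm{3EXPSPACE}}

\begin{document}

\title{Satisfiability of Multiplicative Circuits over Sets of Natural Numbers, without Skolem Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider circuits over sets of natural numbers whose gates compute complement, union, intersection and multiplication, and whose variables range over singletons. Gla{\ss}er, Jonsson and Martin placed their satisfiability problem in triple exponential space by a reduction to Skolem Arithmetic. We give a short, self-contained proof that uses only unique factorisation, sums of intervals and the pigeonhole principle. It also lowers the bound to single exponential space.
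\end{abstract}

\section{Introduction}

A \emph{circuit over sets of natural numbers} starts from singletons and combines them by Boolean operations and element-wise arithmetic. Its \emph{satisfiability problem} asks whether the variable inputs can be chosen so that the output contains a given number. Gla{\ss}er, Reitwie{\ss}ner, Travers and Waldherr \cite{grtw10} studied this problem for various sets of operations, and left open whether it is decidable for complement, union, intersection and multiplication. The difficulty is that multiplication by $\{0\}$ tests a set for emptiness, so the target number gives no bound on the numbers that matter.

Gla{\ss}er, Jonsson and Martin answered the question by showing that the problem is in $\cEEEXPSPACE$ \cite[Theorem~1]{gjm15}; see also the journal version \cite{gjm17}. Theirs is the only earlier proof we know of, and it has two layers. The first translates the circuit into a sentence of Skolem Arithmetic, the first-order theory of multiplication, using alternating quantifiers to avoid copying shared subcircuits. The second is the decision procedure of Ferrante and Rackoff \cite{fr79} for that theory. Most of the work lies in this second layer, which rests on a quantitative analysis of the first-order theory of addition and on a transfer theorem for weak direct powers.

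In this paper we dispense with both layers and obtain membership in $\cEXPSPACE$. We write an assignment as a matrix of exponents, with a row for each input and a column for each prime, and ask which gates compute non-empty sets. Two changes to the matrix leave the answer intact.
\begin{itemize}
\item \emph{A column can be replaced by one with small entries.} Every gate computes a finite union of boxes, and to find these boxes one only has to compare affine functions of a column that have small coefficients.
\item \emph{A column that occurs very often can lose a copy.} However a product gate splits a vector with small entries, it splits many of the copies in the same way.
\end{itemize}
What remains is a matrix of exponential size, which we find by exhaustive search. The proof relies on no result from the literature. As consequences, the associated constraint satisfaction problem (CSP) over singletons is in $\cEXPSPACE$, and its analogue with addition in place of multiplication is in $\cPSPACE$.

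\textbf{Related work}. The subject goes back to Stockmeyer and Meyer \cite{sm73}. McKenzie and Wagner \cite{mw07} proved that our problem is $\cPSPACE$-complete for circuits without variables, and they already evaluated multiplicative circuits on exponent vectors. Counting coordinates of the same kind only up to a threshold is the classical method for direct powers \cite{mos52,fr79}, and Lemma~\ref{lem:copy} is an elementary instance of it. Additive circuits without variables compute sets that stabilise beyond an exponential threshold \cite{ghrtw10}, a fact that Lemma~\ref{lem:box} adapts to variable inputs. The use of Dirichlet's approximation to shrink a vector while keeping the signs of small linear forms, as in Lemma~\ref{lem:short}, is an idea of Frank and Tardos \cite{ft87}. Emptiness problems are studied by Barth et al.\ \cite{bbd20}, and Sacher \cite{sac25} avoids Skolem Arithmetic for circuits that have division but no variables.

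\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$ and encode numbers in binary. Sums and products of sets are taken element-wise, so that $X\times Y=\{xy : x\in X,\ y\in Y\}$ and $X+Y=\{x+y : x\in X,\ y\in Y\}$. The classes $\cPSPACE\subseteq\cEXPSPACE\subseteq\cEEEXPSPACE$ consist of the problems decidable in space $q$, $2^q$ and $2^{2^{2^q}}$, respectively, for some polynomial $q$ in the input length.

Let $\Ops\subseteq\{\com,\cup,\cap,+,\times\}$. An \emph{$\Ops$-circuit} has finitely many gates, numbered $1,2,\ldots$, one of which is the output. An \emph{input gate} is either a \emph{variable} or a \emph{constant}, the latter being labelled by a natural number. Any other gate carries an operation from $\Ops$ and has one predecessor (for $\com$) or two, possibly equal, predecessors. These have smaller numbers than the gate itself.

An \emph{assignment} $x$ gives each input gate a value in $\N$, where constants receive their labels. Each gate $k$ then computes a set $I_x(k)\subseteq\N$. An input gate computes the singleton of its value, and any other gate applies its operation to the sets of its predecessors. Complements are taken in $\N$.

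\begin{definition}[satisfiability and constraint satisfaction]
$\SC{\Ops}$ is the set of pairs $(C,b)$ such that $C$ is an $\Ops$-circuit and, under some assignment, the output of $C$ contains the number $b$.

$\CSP{\Ops}$ is the set of finite systems of equations between terms, built from variables, constants and the operations in $\Ops$, that can be satisfied by substituting singletons for the variables.
\end{definition}

\section{Circuit Satisfiability and exponent matrices}

Our goal is Theorem~\ref{thm:main}, which places $\SC{\com,\cup,\cap,\times}$ in $\cEXPSPACE$. We first pass from numbers to matrices, then bound the entries and the number of columns. Table~\ref{tab:bounds} lists the resulting bounds.

\subsection{From numbers to matrices}\label{sec:matrices}

Given an instance $(C,b)$, intersect the output with a new constant $b$. The question is now whether the output can be made non-empty. Add also an unused constant $1$, so that some input is always positive. Let $r$ be the maximum of the number of gates and the bit lengths of the constants, and put
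\[
K=2^{r+1},\qquad E=(2K)^{r+2},\qquad B=KE,\qquad T=B^{r+1}.
\]
All four numbers are $2^{O(r^3)}$.

Fix a set $Z$ of input gates. A \emph{$Z$-assignment} is an assignment $x$ that gives the value $0$ to exactly the gates in $Z$. Its \emph{pattern} is
\[
P(x)=\{k : I_x(k)\text{ contains a positive number}\}.
\]
From $Z$ and $P(x)$ we can compute, gate by gate, which sets contain $0$, and hence which sets are non-empty. This is clear for input and Boolean gates, and a product contains $0$ if and only if one factor contains $0$ and the other is non-empty. So it suffices to find, for each $Z$, the patterns of all $Z$-assignments.

Index the input gates outside $Z$ by $1,\ldots,n$, where $n\le r$. For any matrix $A\in\N^{n\times d}$ we evaluate the circuit on subsets of $\N^d$, as follows. The $i$-th input computes the singleton of the $i$-th row, the gates in $Z$ compute $\emptyset$, complements are taken in $\N^d$, and $\times$-gates perform element-wise \emph{addition} of vectors. Let $I_A(k)$ be the set computed at gate $k$, and let
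\[
P(A)=\{k : I_A(k)\neq\emptyset\}.
\]

List all primes as $p_1,p_2,\ldots$, beginning with the $m$ primes that divide a non-zero constant. Note that $m\le r^2<T$. For $y\in\N^d$ write $p^y=p_1^{y_1}\cdots p_d^{y_d}$. We say that $A$ \emph{encodes} the $Z$-assignment $x$ if, for each $i$, the $i$-th input has the value $p^y$, where $y$ is the $i$-th row of $A$. In this case
\begin{equation}\label{eq:encode}
y\in I_A(k)\iff p^y\in I_x(k)\qquad\text{for all gates $k$ and all $y\in\N^d$.}
\end{equation}
This follows by induction on $k$, since the factorisations of $p^y$ into two natural numbers are exactly the products $p^u\cdot p^v$ with $u,v\in\N^d$ and $u+v=y$.

\subsection{Bounding the entries}

A \emph{form} is a function $f(e)=c_0+c\cdot e$ of $e\in\Z^n$, where $c_0\in\Z$ and $c\in\Z^n$. Its \emph{weight} is $|c_0|+|c_1|+\cdots+|c_n|$. Two vectors in $\N^n$ are \emph{similar} if every form of weight at most $K$ has the same sign (negative, zero or positive) on both. The forms $e_i-a$ with $0\le a<K$ show that passing to a similar vector changes no entry that is smaller than $K$.

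\begin{lemma}\label{lem:box}
Let $A\in\N^{n\times d}$.
\begin{enumerate}
\item Replacing the columns of $A$ by similar vectors does not change $P(A)$.
\item If all entries of $A$ are smaller than $E$, then every non-empty $I_A(k)$ contains a vector whose entries are all smaller than $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{box} is a list of $d$ intervals $[f_j,h_j]$, where $f_j$ is a form and $h_j$ is a form or $\infty$. It denotes the Cartesian product of the integer intervals obtained by evaluating $f_j$ and $h_j$ at the $j$-th column of $A$. For each gate $k$ we construct a finite list of boxes whose union is $I_A(k)$, discarding empty boxes as soon as they arise.
\begin{itemize}
\item The $i$-th input gets one box, all of whose endpoints are the form $e\mapsto e_i$. A gate in $Z$ gets the empty list.
\item At a $\cup$-gate, concatenate the two lists.
\item At a $\cap$-gate, intersect the boxes of the two lists pairwise. In each coordinate this selects the larger lower endpoint and the smaller upper endpoint, taking the first in case of a tie. No new endpoints arise.
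\item At a $\times$-gate, add the boxes of the two lists pairwise, by adding their endpoints. This is correct because $[a,b]+[a',b']=[a+a',b+b']$ for non-empty integer intervals.
\item At a complement gate, start with the box $[0,\infty]^d$ and intersect, as above, with the complement of each box in the predecessor's list. The complement of a box is the union of the boxes that have $[0,f_j-1]$ or, if $h_j\ne\infty$, $[h_j+1,\infty]$ in one coordinate $j$, and $[0,\infty]$ in all others.
\end{itemize}
By induction, all forms used at gate $k$ have weight at most $2^k$. The construction consults $A$ only to compare two such forms at a column, that is, to find the sign of a form of weight at most $2^{r+1}=K$. It therefore produces the same lists when the columns are replaced by similar vectors. Since $k\in P(A)$ exactly if the list of $k$ is non-empty, the first statement follows.

For the second, take the vector of lower endpoints of any box in the list of $k$. Its entries are at most $2^rE<B$. \qed
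\end{proof}

Small representatives of the similarity classes come from Dirichlet's pigeonhole argument.

\begin{lemma}\label{lem:short}
Every vector in $\N^n$ is similar to one whose entries are all smaller than $E$.
\end{lemma}
\begin{proof}
Let $e$ have the least sum of entries in its similarity class, and suppose that its largest entry $\mu$ is at least $E$. Cut $[0,1)^n$ into $(2K)^n$ half-open cubes of side $1/(2K)$. Two of the vectors $te/\mu$, for $t=0,\ldots,(2K)^n$, have their fractional parts in the same cube. Subtracting them gives an integer $q$ with $1\le q\le(2K)^n$ and a vector $w\in\Z^n$ such that, with $\lambda=\mu/q\ge 4K^2$,
\[
|e_i/\lambda-w_i|<1/(2K)\qquad\text{for all } i.
\]
No entry of $w$ is negative, and $w_i=q>0$ where $e_i=\mu$. So $e-w$ has a smaller sum than $e$.

Let $f$ be a form of weight at most $K$, with coefficients $c_0$ and $c$, and put $\delta=c\cdot w$. If $\delta=0$, then $f(e-w)=f(e)$. Otherwise we may assume $\delta\ge1$, by negating $f$ if necessary. Then $c\cdot e>\lambda(\delta-1/2)\ge\lambda\delta/2$, and hence
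\[
f(e)\;>\;f(e-w)\;=\;c_0+c\cdot e-\delta\;>\;-K+(\lambda/2-1)\,\delta\;>\;0.
\]
In both cases $f(e)$ and $f(e-w)$ have the same sign. This applies in particular to the coordinate forms, so $e-w\in\N^n$. Thus $e-w$ is similar to $e$, contrary to the choice of $e$. \qed
\end{proof}

\subsection{Bounding the number of columns}

We show next that the circuit cannot count equal columns beyond $T$.

\begin{lemma}\label{lem:copy}
Let all entries of $A\in\N^{n\times d}$ be smaller than $E$. If $A'$ arises by inserting one more copy of a column that occurs at least $T$ times in $A$, then $P(A')=P(A)$.
\end{lemma}
\begin{proof}
Permuting the columns of a matrix only permutes the coordinates of the computed sets, so we may assume that the new copy is in position $d+1$. Let $J$ be the set of positions of the old copies, and let $J'=J\cup\{d+1\}$. For the same reason, each $I_{A'}(k)$ is invariant under swapping two positions in $J'$. We prove the following by induction on the gate $k$.

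\medskip
\noindent($*$)\quad If $y\in\N^d$ has the same entry $s<B$ in at least $B^k$ positions of $J$, then
\[
y\in I_A(k)\iff (y,s)\in I_{A'}(k).
\]

For input gates this holds because the last coordinate merely repeats a coordinate $j\in J$ with $y_j=s$, both in $(y,s)$ and in the rows of $A'$. For Boolean gates it is immediate from the induction hypothesis. So let $k$ be a $\times$-gate with predecessors $k_1,k_2<k$.

Suppose that $y=u+v$ with $u\in I_A(k_1)$ and $v\in I_A(k_2)$. There are at most $B$ ways to write $s=s_1+s_2$ in $\N$. For one of them, $(u_j,v_j)=(s_1,s_2)$ holds in at least $B^{k-1}$ positions $j\in J$. By induction, $(u,s_1)\in I_{A'}(k_1)$ and $(v,s_2)\in I_{A'}(k_2)$, so $(y,s)\in I_{A'}(k)$.

Conversely, suppose that $(y,s)=u'+v'$ with $u'\in I_{A'}(k_1)$ and $v'\in I_{A'}(k_2)$. Now $s$ occurs in more than $B^k$ positions of $J'$, so more than $B^{k-1}$ of them are split as the same pair $(s_1,s_2)$. We may assume that $d+1$ is one of these positions: otherwise swap it with one of them in both $u'$ and $v'$, which leaves the sum unchanged. Then $u'=(u,s_1)$ and $v'=(v,s_2)$, and at least $B^{k-1}$ positions of $J$ are split as $(s_1,s_2)$. By induction, $u\in I_A(k_1)$ and $v\in I_A(k_2)$, so $y\in I_A(k)$. This proves ($*$).

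If $I_A(k)$ is non-empty, then by Lemma~\ref{lem:box} it contains a vector $y$ with entries smaller than $B$. Some entry $s$ occurs in at least $T/B=B^r$ positions of $J$, and ($*$) gives $(y,s)\in I_{A'}(k)$. Likewise, a non-empty $I_{A'}(k)$ contains a vector in which some $s<B$ occurs in more than $B^r$ positions of $J'$. After a swap this vector has the form $(y,s)$, and ($*$) gives $y\in I_A(k)$. \qed
\end{proof}

\subsection{Upper bounds}

Call a matrix \emph{small} if its entries are smaller than $E$, no column occurs more than $T$ times, and the zero column occurs exactly $T$ times. A small matrix has at most $TE^r=2^{O(r^3)}$ columns.

\begin{theorem}\label{thm:main}
$\SC{\com,\cup,\cap,\times}\in\cEXPSPACE$. In particular, this problem is in $\cEEEXPSPACE$.
\end{theorem}
\begin{proof}
We claim that the patterns of $Z$-assignments are exactly the sets $P(A)$, where $A$ is small and encodes a $Z$-assignment.

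Let $A$ be small and encode $x$. If we append zero columns, then the matrix still encodes $x$, and by Lemma~\ref{lem:copy} the set $P(A)$ does not change. Every positive integer equals $p^y$ for some sufficiently long vector $y$, so (\ref{eq:encode}) gives $P(x)=P(A)$.

Conversely, let $x$ be any $Z$-assignment. Encode it by a matrix $A$ with $d$ so large that at least $T$ columns are zero and that $I_x(k)$ contains some $p^y$, $y\in\N^d$, for each $k\in P(x)$. Then $P(A)=P(x)$ by (\ref{eq:encode}). Using Lemma~\ref{lem:short}, replace each column by a similar one with entries smaller than $E$; zero columns stay zero. Then, as long as some column occurs more than $T$ times, delete its last occurrence. The resulting matrix is small, and $P(A)$ is unchanged by Lemmas~\ref{lem:box} and~\ref{lem:copy}. Moreover, the constants keep their values. Indeed, their rows have entries smaller than $r<K$, which the replacement preserves, and these rows vanish beyond position $m$, while deletions occur only beyond position $T>m$. So the small matrix encodes a $Z$-assignment, and the claim holds.

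The algorithm factors the non-zero constants by trial division. It runs through all sets $Z$ of input gates that contain the zero constants and no other constants, and through all small matrices $A$ in which the row of each non-zero constant is its exponent vector. For each of them it finds $P(A)$ by testing $y\in I_A(k)$ for all gates $k$ and all $y\in\{0,\ldots,B-1\}^d$, which suffices by Lemma~\ref{lem:box}. From $Z$ and $P(A)$ it determines, as in Section~\ref{sec:matrices}, whether the output is non-empty, and it accepts if this ever happens.

The test $y\in I_A(k)$ is done by recursion on $k$, trying all decompositions $y=u+v$ at a $\times$-gate. Entries never grow, so each of the at most $r$ levels of recursion stores a constant number of vectors of $O(d\log B)$ bits. The total space is $2^{O(r^3)}$, and $r$ is at most linear in the input length. \qed
\end{proof}

The bound passes to the corresponding CSP by the reduction of \cite{gjm15}, which we recall in the proof.

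\begin{corollary}\label{cor:times}
$\CSP{\com,\cup,\cap,\times}\in\cEXPSPACE$.
\end{corollary}
\begin{proof}
Given equations $s_i=t_i$, build a circuit, with one input gate per variable, for the union $D$ of the sets $(s_i\cap\overline{t_i})\cup(\overline{s_i}\cap t_i)$. An assignment solves the system if and only if $D=\emptyset$, that is, if and only if $0\in\overline{\{0\}\times D}$. Apply Theorem~\ref{thm:main}. \qed
\end{proof}

With addition in place of multiplication, a single column is enough.

\begin{corollary}\label{cor:plus}
$\CSP{\com,\cup,\cap,+}\in\cPSPACE$.
\end{corollary}
\begin{proof}
Build the circuit for $D$ as before and define $r,K,E,B$ for it. Let $Z=\emptyset$, and let $A$ be the single column of all input values. If we relabel the $+$-gates by $\times$, then $I_A(k)$ is precisely the set that the additive circuit computes at gate $k$. By Lemmas~\ref{lem:box} and~\ref{lem:short}, a solvable system has a solution with values smaller than $E$; the constants are preserved because they are smaller than $K$. For each such assignment, Lemma~\ref{lem:box} lets us decide whether $D=\emptyset$ by testing the numbers below $B$ recursively. All numbers involved have $O(r^2)$ bits. \qed
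\end{proof}

Equality of variable-free $\{\com,\cup,\cap,+\}$-terms is $\cPSPACE$-complete \cite{ghrtw10} and, as observed in \cite{gjm15}, is a special case of this CSP. The bound of Corollary~\ref{cor:plus} is therefore tight.

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Lower bound & Bound in \cite{gjm15} & Bound proved here\\
\hline
$\SC{\com,\cup,\cap,\times}$ & $\cPSPACE$ \cite{mw07} & $\cEEEXPSPACE$ & $\cEXPSPACE$ (T\ref{thm:main})\\
\hline
$\CSP{\com,\cup,\cap,\times}$ & $\cPSPACE$ \cite{gjm15} & $\cEEEXPSPACE$ & $\cEXPSPACE$ (C\ref{cor:times})\\
\hline
$\CSP{\com,\cup,\cap,+}$ & $\cPSPACE$ \cite{gjm15} & $\cEEEXPSPACE$ & $\cPSPACE$ (C\ref{cor:plus})\\
\hline
\end{tabular}
\medskip
\caption{Bounds for the three problems treated in this section.}\label{tab:bounds}
\end{table}

\section{Final remarks}

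Circuits need much less than Skolem Arithmetic because a product gate passes its two factors to its predecessors separately, and the factors are never compared again. This has two effects in the proof. Boxes suffice, so the congruence conditions of the theory of addition never appear. And the induction ($*$) follows just one vector besides the inputs, so its threshold grows by the same factor $B$ at every gate.

We have not determined the exact complexity of $\SC{\com,\cup,\cap,\times}$, which lies between $\cPSPACE$ and $\cEXPSPACE$. The entries of our small matrices have polynomially many bits, and only the number of columns is exponential. It would be interesting to know whether a circuit can force every satisfying assignment to involve exponentially many primes.

\end{document}
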